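\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=purple]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cand}{\mathcal{C}}
\newcommand{\vot}{\mathcal{V}}

\begin{document}

\title{The Maximum Condorcet Dimension of the Plane is Three\\
under the Manhattan and Infinity Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of candidates is Condorcet winning if, against each outside candidate, a majority of the voters prefer some member of the set. The Condorcet dimension of an election is the size of its smallest such set. We consider elections in the plane in which an odd number of voters rank the candidates strictly by Manhattan distance or by infinity distance. Lassota, Vetta and von Stengel proved that the largest Condorcet dimension of these elections lies between $2$ and $4$, and asked for the gap to be closed. We show that it is exactly $3$, for both norms. A Condorcet winning set of at most three candidates always exists and can be found in linear time. Conversely, we give a planar election with $11$ candidates and $99$ voters in which every pair of candidates loses to some third candidate by a strict majority.
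\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{election} consists of a set $\cand$ of $m$ candidates and a set $\vot$ of $n$ voters, each with a strict ranking of $\cand$. Unless we say otherwise, $n$ is odd. Because majority preferences can be cyclic, there may be no single candidate who wins every head-to-head contest. Elkind, Lang and Saffidine~\cite{ELS15} therefore let several candidates face each challenger together. They call $S\subseteq\cand$ a \emph{Condorcet winning set} if
\begin{equation}\label{eq:CWS}
\#\{v\in\vot : v \text{ prefers some member of } S \text{ to } c\}>\tfrac12 n
\qquad\text{for every } c\in\cand\setminus S .
\end{equation}
The least size of such a set is the \emph{Condorcet dimension} of the election.

The member of $S$ in~\eqref{eq:CWS} may vary from voter to voter. If instead every $c\notin S$ loses a majority vote to one particular member of $S$, then $S$ is a \emph{dominating set} of the majority tournament. Dominating sets are Condorcet winning, but the converse fails, and our upper bound exploits the difference.

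Elections of Condorcet dimension $3$ were constructed in~\cite{ELS15}. Geist~\cite{Gei14} found one with six candidates and six voters, where the even electorate lets a challenger violate~\eqref{eq:CWS} with a tie. A constant upper bound for all elections follows from the work of Jiang, Munagala and Wang~\cite{JMW20}. Charikar et al.~\cite{CLR25} lowered the constant to $6$, and Nguyen, Song and Lin~\cite{NSL25} lowered it to $5$.

\subsection{Spatial Voting in the Plane}

In the spatial model~\cite{Bla48,Dow57}, voters and candidates are points, and each voter ranks the candidates from nearest to farthest. Several voters may share a location. On a line, one candidate suffices, by Black's median voter theorem~\cite{Bla48}. In the plane the rankings depend on the norm. We study the \emph{Manhattan norm} $\|(x,y)\|_1=|x|+|y|$, which adds up the disagreements on two issues, and the \emph{infinity norm} $\|(x,y)\|_\infty=\max(|x|,|y|)$, which takes the larger one.

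The closest earlier work is that of Lassota, Vetta and von Stengel~\cite{LVS24}. For these two norms they split the plane into four quadrants around a median point of the voters. They show that the candidates nearest to this point, one from each quadrant, form a dominating set. Hence the Condorcet dimension is at most $4$. They also give planar elections of dimension at least $2$, and pose the problem of closing the gap. The journal version of their paper~\cite{LVS26} states an upper bound of $3$. However, Langevin found an error in the argument, and the corrected version~\cite{LVS24} claims only~$4$.

De Azevedo and Hennebelle~\cite{AH26} then proved the bound $3$ for these norms in the special case of \emph{peer selection}, where the candidates are the voters themselves. For the Euclidean norm and arbitrary candidates they obtained the bound $4$ from weak $\varepsilon$-nets, and He~\cite{He26} improved this to $3$. The step that rounds a net to the candidate set fails for every other $p$-norm~\cite{AH26}. To our knowledge, for arbitrary candidates under the Manhattan and infinity norms the best bounds have remained $2$ and $4$, and no planar election of Condorcet dimension $3$ was known under any norm.

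\subsection{Our Results}

We improve both bounds, so that they meet.
\begin{itemize}
\item Every planar election under the infinity norm or the Manhattan norm, with strict rankings and $n$ odd, has a Condorcet winning set of size at most $3$. One can be found with $O(m+n)$ arithmetic operations and comparisons (Theorems~\ref{thm:infinity} and~\ref{thm:manhattan}).
\item For each of the two norms there is a planar election with $11$ candidates, $99$ voters and strict rankings whose Condorcet dimension is exactly $3$ (Theorem~\ref{thm:lower}). The lower bound also holds for the $p$-norm when $1\le p\le 160/159$ or $p\ge160$ (Corollary~\ref{cor:p}).
\end{itemize}
If $n$ is even or the rankings have ties, our algorithm returns at most three candidates such that no challenger is strictly preferred to all of them by \emph{more} than half of the voters. This is the definition of a Condorcet winning set used in~\cite{AH26,He26}, so the exact answer is $3$ under that definition too.

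The upper bound is proved for the infinity norm in Section~\ref{sec:infinity} and transferred to the Manhattan norm in Section~\ref{sec:manhattan}. We start from the median point used in~\cite{LVS24}, but select four candidates on the four sides of an \emph{empty rectangle}. The two on the long sides can then jointly take over the role of one of the other two. Section~\ref{sec:lower} gives the lower bound, with integer coordinates and a certificate that can be checked by hand.

\section{An Upper Bound of Three: Infinity Norm}\label{sec:infinity}

In this section $\|\cdot\|$ is the infinity norm, $d(a,b)=\|a-b\|$, and a point $a$ has coordinates $(x_a,y_a)$. We allow ties and any number $n\ge1$ of voters. Say that a finite set $S$ of points \emph{holds against} a point $c$ if
\[
\#\{v\in\vot : d(v,a)\le d(v,c)\text{ for some } a\in S\}\ \ge\ \tfrac12 n .
\]
When $n$ is odd and the rankings are strict, a set $S\subseteq\cand$ that holds against every candidate satisfies~\eqref{eq:CWS}.

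Translate the plane so that $0$ is a median of the numbers $x_v+y_v$ and also of the numbers $x_v-y_v$, for $v\in\vot$. Then
\begin{equation}\label{eq:median}
\text{each of the four closed half-planes } \pm x\pm y\le 0 \text{ contains at least } \tfrac12n \text{ voters.}
\end{equation}
Reflecting in a coordinate axis or exchanging the coordinates preserves both the norm and~\eqref{eq:median}. Let $U=\{(1,0),(-1,0),(0,1),(0,-1)\}$, so that $\|z\|=\max_{u\in U}u\cdot z$.

Our first lemma is a version of the quadrant lemma of~\cite[Lemma~2]{LVS24}. There the challenger lies in the same quadrant as $a$, whereas we need it to range over a half-plane.

\begin{lem}\label{lem:halfplane}
Let $u\in U$, and let $a$ be a point with $u\cdot a=\|a\|$. Then $\{a\}$ holds against every point $c$ with $u\cdot c\ge u\cdot a$.
\end{lem}
\begin{proof}
By symmetry we may take $u=(1,0)$, so $x_c\ge x_a\ge|y_a|$. After reflecting in the $x$-axis if necessary, we also have $y_c\ge y_a$. Consider a voter $v$ with $x_v+y_v\le0$. Since $x_a+y_a\ge0$, the numbers $x_a-x_v$ and $y_a-y_v$ have a nonnegative sum. The larger of them is therefore at least the absolute value of each, and
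\[
d(v,a)=\max(x_a-x_v,\ y_a-y_v)\le\max(x_c-x_v,\ y_c-y_v)\le d(v,c).
\]
By~\eqref{eq:median} there are at least $n/2$ such voters.
\end{proof}

Taking $a=(0,0)$ recovers the classical fact that the median point holds against every point of the plane~\cite{WT74}. When no candidate is located there, we grow a square from the origin and stop each side as soon as it touches a candidate. The next lemma describes the result; see Figure~\ref{fig:rectangle}.

\begin{lem}\label{lem:rectangle}
Let $P$ be a finite set of nonzero points that contains the four points $Mu$, $u\in U$, for some $M>0$. With $O(|P|)$ operations one can find points $a_u\in P$, $u\in U$, such that the rectangle
\[
R=\{z : u\cdot z\le\|a_u\|\text{ for all } u\in U\}
\]
has the following properties:
\begin{enumerate}
\item[(a)] $u\cdot a_u=\|a_u\|$ and $a_u\in R$, for every $u\in U$;
\item[(b)] no point of $P$ lies in the interior of $R$.
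\end{enumerate}
\end{lem}
\begin{proof}
Initially all points of $P$ are \emph{active}. While an active point remains, perform the following round. Choose an active point $a$ of least norm and a direction $u\in U$ with $u\cdot a=\|a\|$. Set $a_u=a$, and deactivate every point $z$ with $u\cdot z\ge\|a\|$.

The norms of the chosen points never decrease. No direction is chosen twice, because a point $a$ chosen after $a_u$ was not deactivated by it, and so satisfies $u\cdot a<\|a_u\|\le\|a\|$. Every direction $u$ is chosen eventually, because $u'\cdot Mu\le0$ for $u'\ne u$, so no other direction can deactivate $Mu$. Thus there are exactly four rounds, each taking $O(|P|)$ operations.

At the end every point of $P$ is inactive, which gives (b). For (a), it remains to show that $u'\cdot a_u\le\|a_{u'}\|$ whenever $u'\neq u$. If $u'$ was chosen before $u$, this holds because $a_u$ stayed active in that round. If $u'$ was chosen after $u$, then $u'\cdot a_u\le\|a_u\|\le\|a_{u'}\|$.
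\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.8]
\fill[gray!25] (-1.6,2.8) rectangle (1.2,4.2);
\draw[gray,dashed] (-3.2,-3.2)--(3.8,3.8);
\draw[gray,dashed] (3.2,-3.2)--(-3.8,3.8);
\draw (-1.6,-3.2)--(-1.6,4.2);
\draw (1.2,-3.2)--(1.2,4.2);
\draw[very thick] (-1.6,-2.2) rectangle (1.2,2.8);
\draw[thick,dotted] (-4.2,0.3)--(4.2,0.3) node[right]{\footnotesize midline};
\foreach \p in {(1.2,0.7),(-1.6,-0.8),(-0.6,2.8),(0.3,-2.2)}
  \node[rectangle,fill=black,inner sep=2.6pt] at \p {};
\node[right] at (1.3,0.7) {\footnotesize $a_{(1,0)}$};
\node[left] at (-1.7,-0.8) {\footnotesize $a_{(-1,0)}$};
\node[below] at (-0.6,2.7) {\footnotesize $a_{(0,1)}$};
\node[below] at (0.3,-2.3) {\footnotesize $a_{(0,-1)}$};
\node[rectangle,draw,fill=white,inner sep=2.6pt] at (0.3,3.6) {};
\node[right] at (0.4,3.6) {\footnotesize $c$};
\fill (0,0) circle (1.5pt);
\node[below] at (0,-0.1) {\footnotesize $0$};
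\node at (0.3,1.7) {$R$};
\end{tikzpicture}
\caption{The empty rectangle $R$, with the median lines dashed. Lemma~\ref{lem:halfplane} handles challengers to the left of, to the right of, or below $R$. For a challenger $c$ in the shaded strip, each voter on or below the midline is at least as close to $a_{(-1,0)}$ or to $a_{(1,0)}$ as to $c$, by Lemma~\ref{lem:strip}.}
\label{fig:rectangle}
\end{figure}

By Lemmas~\ref{lem:halfplane} and~\ref{lem:rectangle}, the four points $a_u$ hold against all of $P$. The following lemma makes one of them redundant.

\begin{lem}\label{lem:strip}
Let $R=[x_1,x_2]\times[y_1,y_2]$, where $y_2-y_1\ge x_2-x_1$. Let $a$ lie on the left side of $R$ and $b$ on its right side. Let $c$ satisfy $x_1\le x_c\le x_2$ and $y_c\ge y_2$. Then every point $v$ with $y_v\le\frac12(y_1+y_2)$ satisfies
\[
\min\bigl(d(v,a),\,d(v,b)\bigr)\le d(v,c).
\]
\end{lem}
\begin{proof}
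Put $r=d(v,c)$. Then $r\ge y_2-y_v\ge y_v-y_1$. Hence $|y-y_v|\le r$ for every $y\in[y_1,y_2]$, and in particular for $y=y_a$ and $y=y_b$. Moreover,
\[
2r\ \ge\ (y_2-y_v)+(y_v-y_1)\ =\ y_2-y_1\ \ge\ x_2-x_1 .
\]
So the interval $[x_v-r,\,x_v+r]$ is at least as long as $[x_1,x_2]$, and the two intervals share the point $x_c$. The first interval must therefore contain $x_1$ or $x_2$. This gives $d(v,a)\le r$ or $d(v,b)\le r$, respectively.
\end{proof}

\begin{thm}\label{thm:infinity}
Given $n\ge1$ voters and $m\ge1$ candidates in the plane with the infinity norm, one can find, with $O(m+n)$ arithmetic operations and comparisons, a set of at most three candidates that holds against every candidate. In particular, if $n$ is odd and the rankings are strict, the Condorcet dimension is at most~$3$.
\end{thm}
\begin{proof}
Translate so that~\eqref{eq:median} holds. If a candidate lies at the origin, it suffices on its own by Lemma~\ref{lem:halfplane}. Otherwise, let $K$ be the largest norm of a voter or candidate, and put $M=3K+1$. Form $P$ by adding to $\cand$ the four \emph{dummy} points $Mu$, $u\in U$. Each voter is within distance $2K$ of every candidate, and at distance at least $2K+1$ from every dummy.

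Apply Lemma~\ref{lem:rectangle} to $P$, and write $R=[x_1,x_2]\times[y_1,y_2]$. By exchanging the coordinates if necessary, assume $y_2-y_1\ge x_2-x_1$. By reflecting in the $x$-axis if necessary, assume that at least $n/2$ voters lie on or below the midline $y=\frac12(y_1+y_2)$. These operations preserve~\eqref{eq:median} and, after relabelling the directions, the conclusions of Lemma~\ref{lem:rectangle}. Let
\[
S'=\{a_{(1,0)},\ a_{(-1,0)},\ a_{(0,-1)}\}.
\]
Take any $c\in\cand$. As $c$ is not in the interior of $R$, one of two cases applies.
\begin{enumerate}
\item[(a)] $x_c\ge x_2$, or $x_c\le x_1$, or $y_c\le y_1$. Then $S'$ holds against $c$ by Lemma~\ref{lem:halfplane}, applied to $a_{(1,0)}$, $a_{(-1,0)}$ or $a_{(0,-1)}$, respectively.
\item[(b)] $x_1<x_c<x_2$ and $y_c\ge y_2$. The points $a_{(-1,0)}$ and $a_{(1,0)}$ lie on the left and right sides of $R$. Applying Lemma~\ref{lem:strip} to each voter on or below the midline shows that $S'$ holds against $c$.
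\end{enumerate}
No voter is as close to a dummy as to $c$. Hence $S=S'\cap\cand$ also holds against every $c\in\cand$, and in particular is nonempty.

The two medians can be found with $O(n)$ operations~\cite{BFPRT73}. The remaining steps make a constant number of passes over the voters and the candidates.
\end{proof}

\section{An Upper Bound of Three: Manhattan Norm}\label{sec:manhattan}

As in~\cite{LVS24}, we pass between the two norms by the standard change of coordinates $T(x,y)=(x+y,\,x-y)$.

\begin{claim}\label{claim:map}
For every $z\in\mathbb{R}^2$ we have $\|Tz\|_\infty=\|z\|_1$ and $\|Tz\|_1=2\|z\|_\infty$.
\end{claim}
\begin{proof}
The first equation is the identity $\max(|x+y|,|x-y|)=|x|+|y|$. Applying it to $Tz$ gives the second, since $T(Tz)=2z$.
\end{proof}

\begin{thm}\label{thm:manhattan}
Theorem~\ref{thm:infinity} also holds when distances are measured in the Manhattan norm. In particular, every planar Manhattan election with $n$ odd and strict rankings has Condorcet dimension at most~$3$.
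\end{thm}
\begin{proof}
Apply $T$ to all voters and candidates. By Claim~\ref{claim:map}, the infinity distances between the images equal the Manhattan distances between the original points. Now use Theorem~\ref{thm:infinity}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the third candidate cannot be dispensed with.

\begin{thm}\label{thm:lower}
For the infinity norm and for the Manhattan norm, there is a planar election with $11$ candidates, $99$ voters and strict rankings in which, for every pair of candidates, at least $50$ voters prefer one and the same third candidate to both. Its Condorcet dimension is exactly~$3$.
\end{thm}
\begin{proof}
It is enough to treat the infinity norm, because by Claim~\ref{claim:map} the map $T$ then yields a Manhattan election with the same rankings. Place the candidates $1,\dots,11$ at the points
\[
\begin{array}{llll}
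c_1=(21,-147), & c_2=(1,-149), & c_3=(-10,-150), & c_4=(-42,-8),\\[2pt]
c_5=(0,0), & c_6=(18,5), & c_7=(20,6), & c_8=(129,-7),\\[2pt]
c_9=(137,-77), & c_{10}=(139,-113), & c_{11}=(142,-115). &
\end{array}
\]
The voters form twelve groups, named A to L, and all voters of a group share a location. Table~\ref{tab:dist} gives the size and location of each group and its distance to each candidate. The sizes add up to $99$. The eleven distances in each row are distinct, so the rankings are strict. They are listed on the left of Table~\ref{tab:coal}.

\begin{table}[ht]
\centering\small
\begin{tabular}{crc rrrrrrrrrrr}
\toprule
Group & Size & Location & $c_1$&$c_2$&$c_3$&$c_4$&$c_5$&$c_6$&$c_7$&$c_8$&$c_9$&$c_{10}$&$c_{11}$\\
\midrule
A & 16 & $(40,-90)$   &  57& 59& 60& 82& 90& 95& 96& 89& 97& 99&102\\
B &  1 & $(-68,-80)$  &  89& 69& 70& 72& 80& 86& 88&197&205&207&210\\
C &  5 & $(-80,-80)$  & 101& 81& 70& 72& 80& 98&100&209&217&219&222\\
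D &  6 & $(-40,10)$   & 157&159&160& 18& 40& 58& 60&169&177&179&182\\
E &  7 & $(-40,31)$   & 178&180&181& 39& 40& 58& 60&169&177&179&182\\
F & 14 & $(48,-70)$   &  77& 79& 80& 90& 70& 75& 76& 81& 89& 91& 94\\
G &  1 & $(72,-50)$   &  97& 99&100&114& 72& 55& 56& 57& 65& 67& 70\\
H & 16 & $(74,-48)$   &  99&101&102&116& 74& 56& 54& 55& 63& 65& 68\\
I & 18 & $(70,-73)$   &  74& 76& 80&112& 73& 78& 79& 66& 67& 69& 72\\
J &  1 & $(82,-132)$  &  61& 81& 92&124&132&137&138&125& 55& 57& 60\\
K &  7 & $(82,-170)$  &  61& 81& 92&162&170&175&176&163& 93& 57& 60\\
L &  7 & $(107,-200)$ &  86&106&117&192&200&205&206&193&123& 87& 85\\
\bottomrule
\end{tabular}
\caption{The voters and their infinity distances to the candidates.}
\label{tab:dist}
\end{table}

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}[t]{cl}
\toprule
Group & Ranking, best first\\
\midrule
A & $1,2,3,4,8,5,6,7,9,10,11$\\
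B & $2,3,4,5,6,7,1,8,9,10,11$\\
C & $3,4,5,2,6,7,1,8,9,10,11$\\
D & $4,5,6,7,1,2,3,8,9,10,11$\\
E & $4,5,6,7,8,9,1,10,2,3,11$\\
F & $5,6,7,1,2,3,8,9,4,10,11$\\
G & $6,7,8,9,10,11,5,1,2,3,4$\\
H & $7,8,6,9,10,11,5,1,2,3,4$\\
I & $8,9,10,11,5,1,2,6,7,3,4$\\
J & $9,10,11,1,2,3,4,8,5,6,7$\\
K & $10,11,1,2,3,9,4,8,5,6,7$\\
L & $11,1,10,2,3,9,4,8,5,6,7$\\
\bottomrule
\end{tabular}
\hfill
\begin{tabular}[t]{clll}
\toprule
Challenger & Defeated set & Coalition & Size ($=50$)\\
\midrule
1  & $\{2,3,8,9\}$     & ADFKL    & $16{+}6{+}14{+}7{+}7$\\
1  & $\{2,3,10\}$      & ADEFL    & $16{+}6{+}7{+}14{+}7$\\
2  & $\{3,4,6,7\}$     & ABIJKL   & $16{+}1{+}18{+}1{+}7{+}7$\\
3  & $\{4,8,9\}$       & ABCFKL   & $16{+}1{+}5{+}14{+}7{+}7$\\
4  & $\{5,6,7,8\}$     & ABCDEJKL & $16{+}1{+}5{+}6{+}7{+}1{+}7{+}7$\\
5  & $\{1,2,6,7\}$     & CDEFI    & $5{+}6{+}7{+}14{+}18$\\
6  & $\{7,9,10,11\}$   & ABCDEFG  & $16{+}1{+}5{+}6{+}7{+}14{+}1$\\
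7  & $\{1,8,9,10,11\}$ & BCDEFGH  & $1{+}5{+}6{+}7{+}14{+}1{+}16$\\
8  & $\{5,6,9,10,11\}$ & AHI      & $16{+}16{+}18$\\
9  & $\{4,10,11\}$     & FGHIJ    & $14{+}1{+}16{+}18{+}1$\\
10 & $\{2,3,11\}$      & EGHIJK   & $7{+}1{+}16{+}18{+}1{+}7$\\
11 & $\{1,2,3,4,5\}$   & GHIJKL   & $1{+}16{+}18{+}1{+}7{+}7$\\
\bottomrule
\end{tabular}
\caption{Left: the rankings. Right: twelve coalitions of $50$ voters. Every voter in a coalition prefers the challenger to every member of the defeated set.}
\label{tab:coal}
\end{table}

Each row on the right of Table~\ref{tab:coal} names a challenger, a \emph{defeated set} of candidates, and a coalition of groups with $50$ voters in total. The rankings show that every group in the coalition places the challenger above the whole defeated set.

It remains to check that each of the $55$ pairs of candidates lies inside a defeated set. For $i<j$, the entry in row $i$ and column $j$ below is a challenger with a defeated set that contains both $i$ and $j$.
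\[
\begin{array}{r|rrrrrrrrrr}
   & 2& 3& 4& 5& 6& 7& 8& 9&10&11\\ \hline
 1 &11&11&11&11& 5& 5& 7& 7& 7& 7\\
 2 &  &11&11&11& 5& 5& 1& 1& 1&10\\
 3 &  &  &11&11& 2& 2& 1& 1& 1&10\\
 4 &  &  &  &11& 2& 2& 3& 3& 9& 9\\
 5 &  &  &  &  & 4& 4& 4& 8& 8& 8\\
 6 &  &  &  &  &  & 4& 4& 8& 8& 8\\
 7 &  &  &  &  &  &  & 4& 6& 6& 6\\
 8 &  &  &  &  &  &  &  & 7& 7& 7\\
 9 &  &  &  &  &  &  &  &  & 7& 7\\
10 &  &  &  &  &  &  &  &  &  & 7
\end{array}
\]
Against this challenger the pair $\{i,j\}$ keeps at most $49$ voters, so it violates~\eqref{eq:CWS}. Supersets of Condorcet winning sets are Condorcet winning, so no smaller set satisfies~\eqref{eq:CWS} either. The Condorcet dimension is thus at least $3$, and it equals $3$ by Theorem~\ref{thm:infinity}.
\end{proof}

The example can be viewed as a refinement of Geist's profile~\cite{Gei14}. Restricted to the candidates $1,4,5,7,8,11$, the groups A, D, F, H, I, L have the same first three choices as his six voters, up to renaming. The remaining candidates and groups, together with the unequal group sizes, turn the tied votes of that profile into strict majorities.

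Since the rankings are strict, they survive a small change of the norm.

\begin{cor}\label{cor:p}
If $1\le p\le160/159$ or $160\le p\le\infty$, there is a planar election under the $p$-norm with $11$ candidates, $99$ voters and strict rankings whose Condorcet dimension is at least~$3$.
\end{cor}
\begin{proof}
The distances in each row of Table~\ref{tab:dist} are distinct positive integers no larger than $222$. Any two of them therefore differ by a factor of at least $222/221>2^{1/160}$. For $p\ge160$ we have $\|z\|_\infty\le\|z\|_p\le2^{1/160}\|z\|_\infty$, so the $p$-norm induces the same rankings. For $1\le p\le160/159$, apply $T$ first and use $2^{-1/160}\|z\|_1\le\|z\|_p\le\|z\|_1$ in the same way.
\end{proof}

\section{Conclusion}

For odd electorates with strict rankings, the largest Condorcet dimension in the plane is $3$ under both the Manhattan norm and the infinity norm. Two questions about other norms remain.

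First, do three candidates suffice under every norm on the plane? Together with He's theorem~\cite{He26}, our results give this for the $p$-norms with $p\in\{1,2,\infty\}$, but the Euclidean proof is topological and ours relies on the balls being squares.

Second, is the maximum for odd electorates in the Euclidean plane $2$ or $3$? Our example does not decide this. Take one voter from each of the groups A, C, D, F. They rank the candidates $1,3,4,5$ in the four cyclic shifts of this order, so each of these candidates loses to another by three votes to one. De Azevedo and Hennebelle~\cite{AH26} showed that such a cycle can occur under the infinity norm, while in the Euclidean plane some candidate always limits every rival to two thirds of the vote. A Euclidean example would therefore need different rankings.

\end{document}
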